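# Coded Edge Computing Below the Recovery Threshold: How Many Devices Must the User Select?

Claude

*Autonomous unpublished manuscript*

**Abstract.** In coded edge computing, a user pays for each device it selects from a set that changes between rounds. Yang, Pedarsani and Avestimehr gave an online policy that approaches the best selection under Lagrange coding, where a degree-$d$ job on $k$ data blocks needs $Y=(k-1)d+1$ results. We determine how far this benchmark can be lowered when any $\delta$-fraction of the devices may be the usable one. Each device stores one block, of dimension at least $k-1$, and the decoder must serve every polynomial of degree at most $d$. Let $s=\min\{k-1,\lfloor (k-1)(1-\delta)/\delta\rfloor\}$. For large finite fields and large networks, the least number of devices to select is $k+(d-1)s$, up to an additive one, if all Map values are needed. It is $k+(d-2)s$, up to an additive three, if only their sum is needed. In particular, $k+1$ devices compute a sum of quadratics at every $\delta>0$, where Lagrange decoding uses $2k-1$. For $\delta\le 1/2$, Lagrange coding is exactly optimal if all Map values are needed, or if even one selected device may fail without warning. The lower bounds allow nonlinear encoders and any network size, while some of the constructions use exponentially many devices. When enough devices are highly reliable, an online policy realizes the saving without knowing which ones they are.

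## I. Introduction

Edge networks run time-sensitive jobs on devices that appear, disappear and slow down. Coded computing protects these jobs by storing encoded data. Its usual figure of merit is the recovery threshold, the least $Y$ such that *any* $Y$ results suffice.

Yang, Pedarsani and Avestimehr [1] combined Lagrange coded computing (LCC) [2] with a contextual bandit. Their user observes the available devices, selects some, and pays $\eta$ for each. Their policy has sublinear regret against an offline policy that knows all success probabilities. Both policies must collect $Y$ results, a requirement inherited from the optimality of LCC.

In this paper, we examine that requirement. A user who selects devices needs only that *some* small subset of the usable devices be decodable. Moreover, in the main example of [1], a gradient computation, the user needs only the sum of the Map values. The difficulty is that the data are stored once, before the usable set is known, so a small decodable subset must lie inside every sufficiently large set. We call the best guaranteed size the *selection threshold*.

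Our contributions, in the model of Section II and for large fields and networks, are as follows.

- We determine the selection threshold for all $k,d\ge2$ and all $\delta$, within one for Map jobs and within three for sum jobs. Up to these constants, a sum of degree $d$ costs as much as a Map job of degree $d-1$.
- For $\delta\le1/2$, we show that LCC is exactly optimal for Map jobs, and also for sum jobs that must survive an unannounced straggler. Without such stragglers, a sum needs $Y-k+1$ or $Y-k+2$ devices. We settle the last unit in several regimes.
- We give an online policy that, on sum jobs with enough highly reliable devices, exceeds the offline optimum of [1] by an amount linear in the horizon.

### A. Related Prior Work

We review three lines of work: bandits, coded computing, and the algebraic tools that we use.

Later work on combinatorial bandits improves the dependence of regret on the horizon [3] and on the number of selected arms [4], and proves lower bounds for general rewards [5]. These results keep the reward function fixed. Applied to [1], they leave its offline benchmark unchanged.

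LCC has the optimal recovery threshold among linear encoders when there are enough workers [2]. Rudow, Rashmi and Guruswami [6] allow arbitrary evaluation points and decoders, and we adopt that model. We also borrow their use of homogenization and of local recovery along curves.

The closest results concern sums. Harmonic coding [7] computes a sum privately with $k(d-1)+2$ workers, all of which must respond. Coded polynomial aggregation [8] decodes a sum from $(d-1)(k-1)+1$ results by fitting the evaluation points to non-straggler sets prescribed in advance. (We cite [8] from memory, and no proof relies on it.) Thus the idea of saving one degree on sums is not new. To our knowledge, what is new is that one fixed storage achieves this saving inside *every* dense set, together with the converse and the trade-off in $\delta$.

Our converse uses the splitting theorem of Lovitz and Petrov [9]. The character-sum method follows Cheng and Wan [10], combined with the Bose–Chowla unique-factorization argument [11] and a splitting of the spectrum as in Green [12]. Orthogonal systems in dense subsets of finite vector spaces were studied by Iosevich and Senger [13]. Lemma 7 adapts Erdős's argument for sum-free subsets [14].

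## II. System Model

### A. Computation Model

The dataset is $X_1,\dots,X_k\in\mathbb V$, where $\mathbb V$ is a finite-dimensional space over $\mathbb F=\mathbb F_q$. Throughout, $k,d\ge2$ and $\dim\mathbb V\ge k-1$. Each of $n$ devices stores one block $\tilde X_\nu\in\mathbb V$, which is an arbitrary function of the dataset.

A job is a polynomial $f$ of degree at most $d$, and a selected device returns $f(\tilde X_\nu)$. Vector-valued polynomials are handled coordinatewise. A *Map job* asks for all of $f(X_1),\dots,f(X_k)$. A *sum job* asks for $\sum_jf(X_j)$.

A set of devices is *decodable* if some fixed function of their results gives the required output for every dataset and every such $f$. As in LCC, the decoder does not depend on $f$. We write $Y=(k-1)d+1$.

### B. Network Model

The network is that of [1]. In round $t$, the user sees the available devices and their contexts $\phi^t_\nu\in[0,1]^D$, and selects a set $\mathcal A^t$ of at most $b^t$ devices. Each selected device meets the deadline independently with probability $\mu(\phi^t_\nu)$. The function $\mu$ is unknown and satisfies
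$$|\mu(\phi)-\mu(\phi')|\le L\|\phi-\phi'\|^\alpha .$$
The reward is $1-\eta|\mathcal A^t|$ if the devices that respond form a decodable set, and $-\eta|\mathcal A^t|$ otherwise.

We call a device *$\epsilon$-reliable* in a round if it is available and its success probability is at least $1-\epsilon$.

**Remark 1.** Contexts can predict outcomes sharply. In the experiments of [1], the success probability is zero or above $0.99$ unless the deadline exceeds the device's shift parameter by less than $0.05$ seconds.

### C. Problem Statement

Fix $\delta\in(0,1]$. The *selection threshold* of a storage scheme is the least $b$ such that every set of at least $\delta n$ devices contains a decodable set of size at most $b$. It is infinite if there is no such $b$. Let $N_{\rm map}$ and $N_{\rm sum}$ be its minima over all schemes, for the two job types.

The *$\rho$-robust* thresholds are defined in the same way, except that the selected set must stay decodable after any $\rho$ or fewer of its members fail.

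We say that a bound holds *for large networks* if it holds for all $q\ge q_0$ and all $n\ge n_0(q)$. Here $q_0$ and $n_0$ may depend on $k,d,\delta$ and $\rho$.

## III. Coded Edge Computing with Device Selection

We describe each scheme by a probability distribution on finitely many encoding rules, and assign rules to devices in those proportions, up to rounding. Any $\delta n$ devices then use a set of rules of mass at least $\delta-O(1/n)$. For large networks, it therefore suffices to treat rule sets of mass at least $\delta'$, for some $\delta'<\delta$.

### A. Lagrange Storage

Fix distinct $\beta_1,\dots,\beta_k\in\mathbb F$, and let $m$ be the polynomial of degree at most $k-1$ with $m(\beta_j)=X_j$. Lagrange storage uses $m(z)$, with $z$ uniform on $C=\mathbb F\setminus\{\beta_1,\dots,\beta_k\}$. Since $g=f\circ m$ has degree at most $Y-1$, any $Y$ distinct points determine it.

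**Example 1.** Let $k=d=2$ and $(\beta_1,\beta_2)=(0,1)$, in characteristic greater than five. Interpolation needs three points, but
$$f(X_1)+f(X_2)=\tfrac15g(2)+\tfrac95g(\tfrac13)=\tfrac15g(-1)+\tfrac95g(\tfrac23).$$
So suitable pairs of devices already give the sum.

Short rules of this kind exist in every dense set, as the following lemma shows (see Appendix A).

**Lemma 1.** Let $\kappa\ge2$, let $\beta_1,\dots,\beta_\kappa\in\mathbb F$ be distinct, and let $\omega_1,\dots,\omega_\kappa\neq0$. Let $S\subseteq\mathbb F\setminus\{\beta_1,\dots,\beta_\kappa\}$ have at least $\gamma q$ elements, where $\gamma>0$. Let $\Delta\ge\kappa-1$ and $1\le w\le\min\{v,2\kappa-2\}$ be integers, and put $b=\Delta-\kappa+2+v$. Suppose that
$$b+v-w\ge2\kappa-2,\qquad q>4\kappa^2(2\kappa b/\gamma)^{(2\kappa-2)/w}.$$
Then there are $z_1,\dots,z_b\in S$ and $c_1,\dots,c_b\in\mathbb F$ such that $\sum_i\omega_ig(\beta_i)=\sum_lc_lg(z_l)$ for all polynomials $g$ of degree at most $\Delta$.

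For $d\ge3$, take $\kappa=k$, $\Delta=Y-1$ and $v=w=1$. This gives $Y-k+2$ devices for a sum. Over suitable fields one more device can be saved (see Appendix B).

**Lemma 2.** Let $d\ge3$ and $0<\delta\le1/2$ satisfy
$$\Big(\frac{\sin\pi\delta}{\pi\delta}\Big)^{Y-k-1}<\frac{\delta}{1-\delta}.\tag{1}$$
If $\log_2q$ is a sufficiently large prime, every $S\subseteq C$ with $|S|\ge\delta|C|$ contains $Y-k+1$ points whose results determine $\sum_jf(X_j)$.

Condition (1) always holds at $\delta=1/2$. For any fixed $\delta\le1/2$, it holds once $k$ is large.

**Remark 2.** Polynomially many devices suffice if a small relative loss is accepted. Fix $\theta\in(0,1)$, put one device at each point of $C$, and apply Lemma 1 with $\gamma=\delta/2$ and $w=\lceil\theta k\rceil$. A field of size $(kd/\delta)^{O(1/\theta)}$ then suffices. For $d\ge3$, the choice $v=w$ gives $Y-k+1+w$ devices. For $d=2$, the choice $v=\lceil k/2\rceil+w$ gives $\lceil 3k/2\rceil+w$ devices. The stored data are exactly those of [1].

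### B. Orthogonal Storage

A *label* is a vector $a\in\mathbb F^k$ with $\sigma(a):=\sum_ja_j\ne0$. A device with label $a$ stores $\sum_ja_jX_j/\sigma(a)$. Its result determines
$$F(a)=\sigma(a)^df\Big(\sum_ja_jX_j/\sigma(a)\Big).$$
The function $F$ extends to a homogeneous form of degree $d$ on $\mathbb F^k$, and $F(\mathbf e_j)=f(X_j)$ for the unit vectors $\mathbf e_j$.

Orthogonal storage is uniform on the projective points $a$ with $\sigma(a)\,a^\top a\ne0$. Its guarantee is proved in Appendix C.

**Lemma 3.** Let $d=2$ and $\delta>0$, and let $q$ be sufficiently large. Under orthogonal storage, every label set of mass at least $\delta$ contains at most $k+1$ labels whose results determine the sum. If $\delta>1/2$, then $k$ labels suffice.

### C. Mixed Storage

Mixed storage with parameter $s$ puts mass $1/(k+s)$ on each $\mathbf e_j$ and spreads the remaining mass $s/(k+s)$ uniformly over all labels. The user selects uncoded blocks where possible and repairs the missing ones by the next lemma (see Appendix D).

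**Lemma 4.** Fix $\gamma>0$, and let $q$ be sufficiently large. Let $\mathcal B$ be a set of at least $\gamma q^k$ labels, and let $\emptyset\ne J\subseteq[k]$. Then some $d|J|+1$ labels in $\mathcal B$ determine all $f(X_j)$ with $j\in J$. If $d\ge3$, some set of at most $(d-1)|J|+3$ labels in $\mathcal B$ determines $\sum_{j\in J}f(X_j)$.

### D. Online Policy

The policy takes the horizon $T$, a storage scheme with selection threshold $N$, and the parameters $L,\alpha,\epsilon$.

**Initialization Phase.** Set
$$h=\lceil T^{1/(\alpha+D)}\rceil,\qquad \bar\epsilon=\epsilon+LD^{\alpha/2}h^{-\alpha},\qquad \lambda=\log_2(Th^D).$$
Partition the context space into $h^D$ equal hypercubes. For each hypercube $H$, set the counters $\mathrm{sel}(H)$ and $\mathrm{miss}(H)$ to zero.

**Selection Phase.** Call $H$ *open* if $\mathrm{miss}(H)\le2\bar\epsilon\,\mathrm{sel}(H)+\lambda$. Among the available devices in open hypercubes, select a decodable set of size at most $N$. If there is none, stay idle.

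**Update Phase.** Add each selection, and each missed deadline, to the corresponding counter of its hypercube.

## IV. Optimality of the Proposed Schemes

In Theorems 1–3, the lower bounds hold for every $n$ and every field, subject to any stated condition on the characteristic. The upper bounds hold for large networks.

**Theorem 1 (Selection Threshold).** Let $s=\min\{k-1,\lfloor(k-1)(1-\delta)/\delta\rfloor\}$. Then
$$k+(d-1)s\le N_{\rm map}\le k+(d-1)s+1,$$
$$k+(d-2)s\le N_{\rm sum}\le k+(d-2)s+3.$$

**Theorem 2 (Low Availability).** Let $\delta\le1/2$. Then $N_{\rm map}=Y$ and $Y-k+1\le N_{\rm sum}\le Y-k+2$. For every $\rho\ge1$, the $\rho$-robust thresholds of both job types equal $Y+\rho$.

**Theorem 3 (Exact Values for Sums).**

1. Let $d=2$. Then $N_{\rm sum}=k$ if $\delta>1/2$. Also, $N_{\rm sum}=k+1$ if $\delta\le1/(2k)$, or if $\delta\le1/2$ and $q$ is even.
2. Let $d\ge3$ and $\delta\le1/2$ satisfy (1), and let $\log_2q$ be prime. Then $N_{\rm sum}=Y-k+1$.

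*Proof of Theorems 1–3.* We begin with the lower bounds. Fix any storage scheme and an affinely independent dataset. Put $x_j=(1,X_j)$ and $\tilde x_\nu=(1,\tilde X_\nu)$, so that the $x_j$ are linearly independent. For a set $\mathcal A$ of devices, let
$$W_\ell(\mathcal A)=\operatorname{span}\{\tilde x_\nu^{\otimes\ell}:\nu\in\mathcal A\}.$$
We say that $\mathcal A$ has property $\mathsf M_\ell$ if every $x_j^{\otimes\ell}$ lies in $W_\ell(\mathcal A)$. It has property $\mathsf S_\ell$ if $\sum_jx_j^{\otimes\ell}$ lies there.

The polynomials of degree at most $d$ are exactly the linear functionals of $(1,X)^{\otimes d}$. Hence a set that decodes Map jobs has $\mathsf M_d$, and a set that decodes sum jobs has $\mathsf S_d$. Otherwise, some $f$ would give all-zero results and a nonzero required output, and the decoder could not distinguish it from $f=0$.

Contract one tensor factor with a functional that is $1$ on $x_j$ and $0$ on the other $x_i$. For $\ell\ge2$, this shows that
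$$\mathsf S_\ell\Rightarrow\mathsf M_{\ell-1}.\tag{2}$$
Contracting with the first coordinate shows that $\mathsf M_\ell\Rightarrow\mathsf M_{\ell-1}$.

The following three lemmas are proved in Appendices E, F and G.

**Lemma 5.** There is a set $\mathcal U$ of at least $\delta n$ devices such that, for every $\ell\ge1$, each $\mathcal A\subseteq\mathcal U$ with property $\mathsf M_\ell$ has $|\mathcal A|\ge k+(\ell-1)s$.

**Lemma 6.** Let $\delta\le1/2$ and $\rho\ge1$, and let $\mathcal U$ be as in Lemma 5. If $\mathcal A\subseteq\mathcal U$ retains $\mathsf S_d$ after any $\rho$ or fewer deletions, then $|\mathcal A|\ge Y+\rho$.

**Lemma 7.** Suppose that $\delta\le1/(2k)$, or that $\delta\le1/2$ and $q$ is even. Then some set of at least $\delta n$ devices has no subset of size at most $k$ with property $\mathsf S_2$.

Lemma 5 with $\ell=d$ gives the lower bound on $N_{\rm map}$. With $\ell=d-1$ and (2), it gives the lower bound on $N_{\rm sum}$. For $\delta\le1/2$ we have $s=k-1$, and these bounds equal $Y$ and $Y-k+1$. Lemmas 6 and 7 give the remaining lower bounds, since a set that decodes Map jobs also decodes sums.

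We turn to the upper bounds. For sum jobs with $d=2$, they all follow from Lemma 3, apart from the robust bound.

Suppose that $\delta\le1/2$. Under Lagrange storage, interpolation gives $Y$ for Map jobs and $Y+\rho$ for both robust thresholds. For $d\ge3$, Lemma 1 gives $Y-k+2$ for sums. Lemma 2, applied with a slightly smaller $\delta$, gives Theorem 3(2).

Suppose that $\delta>1/2$. Then $s+1>(k-1)(1-\delta)/\delta$, so we can choose $\delta'$ with
$$\frac{k-1}{k+s}<\delta'<\delta.$$
Use mixed storage, and let $\mathcal B$ be a label set of mass at least $\delta'$. Let $J=\{j:\mathbf e_j\notin\mathcal B\}$, and let $\theta$ be the fraction of all labels that lie in $\mathcal B$. Then
$$k-|J|+s\theta\ge\delta'(k+s)>k-1.$$
It follows that $|J|\le s$. If $J$ is empty, the $k$ uncoded blocks suffice. Otherwise $s\theta\ge\delta'(k+s)-(k-1)$, so $\theta$ is bounded below independently of $q$, and Lemma 4 applies. Adding the $k-|J|$ uncoded blocks gives at most $k+(d-1)s+1$ devices for Map jobs. For sums with $d\ge3$, it gives at most $k+(d-2)s+3$. ∎

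The selection threshold also governs the reward in the online problem.

**Theorem 4 (Cumulative Reward).** Suppose that in every round $b^t\ge N$ and at least $\delta n$ devices are $\epsilon$-reliable. Then the policy of Section III-D has expected cumulative reward at least
$$\big(1-(\eta+2\epsilon)N\big)T-O\big(T^{D/(\alpha+D)}\log T\big),$$
where the constant depends on $N,L,\alpha,D$. Conversely, let $N^*$ be $N_{\rm map}$ or $N_{\rm sum}$, according to the job type. For every storage scheme there is an instance with at least $\delta n$ $0$-reliable devices per round in which no policy earns more than $\max\{0,1-\eta N^*\}\,T$.

*Proof.* Call a hypercube *good* if it contains a context with $\mu\ge1-\epsilon$. Every context in a good hypercube has failure probability at most $\bar\epsilon$. For a good $H$, the process $2^{\mathrm{miss}(H)}\exp(-\bar\epsilon\,\mathrm{sel}(H))$ is therefore a nonnegative supermartingale that starts at one. If $H$ ceases to be open, this process exceeds $2^\lambda=Th^D$.

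By Ville's inequality and a union bound, all good hypercubes stay open with probability at least $1-1/T$. On that event the policy is never idle. So the expected number of idle rounds is at most one.

Each hypercube that is used is open at the start of the last round in which it is used. Thus its final counters satisfy $\mathrm{miss}(H)\le2\bar\epsilon\,\mathrm{sel}(H)+\lambda+N$. The total number of misses is at most $2\bar\epsilon NT+h^D(\lambda+N)$. Every non-idle round without a miss completes its job, and every round costs at most $\eta N$. Substituting $h$ gives the bound.

For the converse, take $\mu\equiv1$. In every round, make available a set of at least $\delta n$ devices that has no decodable subset smaller than $N^*$. ∎

**Remark 3.** On jobs of degree $d$, the offline policy of [1] earns at most $\max\{0,1-\eta Y\}$ per round, and nothing if $b^t<Y$. For sums with $k\ge3$, large networks allow $N\le Y-k+2<Y$. If $\eta Y\le1$ and $2\epsilon N<\eta(Y-N)$, Theorem 4 therefore exceeds that benchmark by an amount linear in $T$.

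## V. Numerical Examples

The table evaluates Theorems 1–3 for large networks. The first two rows use the job parameters of the regression experiment in [1]. We make no claim for the networks of 15 to 20 devices simulated there.

| $k$ | $d$ | $\delta$ | LCC threshold $Y$ | $N_{\rm map}$ | $N_{\rm sum}$ |
|---|---|---|---|---|---|
| 5 | 2 | 0.1 | 9 | 9 | 6 |
| 5 | 2 | 2/3 | 9 | 7–8 | 5 |
| 100 | 2 | 0.1 | 199 | 199 | 100–101 |
| 100 | 3 | 0.5 | 298 | 298 | 199–200 |
| 100 | 3 | 0.9 | 298 | 122–123 | 111–114 |

## VI. Concluding Remarks and Future Directions

We have determined, within an additive constant, how many devices a user must select in a large coded edge network. When only half of the devices or fewer are guaranteed usable, the threshold used in [1] can be lowered only if the Reduce function is exploited and the selected devices all respond. For sums, the saving is then one degree.

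Three questions remain open here. The first is to close the additive gaps in Theorem 1. The second is whether $(1+o(1))k$ devices can compute a quadratic sum at every fixed $\delta$ in a network of polynomial size. The third is how to find the short rules of Lemma 1 efficiently, since our proof gives only their existence.

## Appendix A: Proof of Lemma 1

**Reduction to a group equation.** Write $P(z)=\prod_i(z-\beta_i)$ and $C=\mathbb F\setminus\{\beta_1,\dots,\beta_\kappa\}$. Let $G=(\mathbb F^*)^\kappa/\mathbb F^*$, where $\mathbb F^*$ acts by scalar multiplication. For $z\in C$, define
$$\iota(z)=[(\beta_i-z)_i]\in G,\qquad \Omega=[(\omega_iP'(\beta_i))_i]\in G.$$
It suffices to find distinct $z_1,\dots,z_b\in S$ and arbitrary $\xi_1,\dots,\xi_v\in C$ with
$$\Omega\prod_{l=1}^b\iota(z_l)=\prod_{l=1}^v\iota(\xi_l).\tag{3}$$
To see this, put $Q(z)=\prod_l(z-z_l)$ and $R(z)=\prod_l(z-\xi_l)$. Equation (3) says that $R(\beta_i)=c\,\omega_iP'(\beta_i)Q(\beta_i)$ for all $i$ and some $c\ne0$. If $\deg g\le\Delta$, then $\deg(gR)\le b+\kappa-2$. The divided difference of $gR$ on the $b+\kappa$ roots of $PQ$ therefore vanishes:
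$$c\sum_i\omega_ig(\beta_i)+\sum_l\frac{R(z_l)}{P(z_l)Q'(z_l)}\,g(z_l)=0.$$
This is the required rule. The reduction is also valid for $v=0$.

**Two estimates.** For a nonempty $B\subseteq C$ and a character $\chi$ of $G$, let $\hat B(\chi)=|B|^{-1}\sum_{z\in B}\chi(\iota(z))$.

We use Weil's bound [15, Thm. 5.41]. Let $\psi$ be a multiplicative character of order greater than one. Let $U$ be a nonconstant monic polynomial with $\kappa'$ distinct roots that is not an $\operatorname{ord}(\psi)$-th power. Then $|\sum_{z\in\mathbb F}\psi(cU(z))|\le(\kappa'-1)\sqrt q$ for every $c$.

A nontrivial $\chi$ has the form $\chi(\iota(z))=\psi\big(\prod_i(\beta_i-z)^{a_i}\big)$. Here $\psi$ has order $q-1$, and the exponents $0\le a_i<q-1$ are not all zero. Restricting the sum to $C$ removes $\kappa-\kappa'$ further terms. For $q\ge2\kappa$, we obtain
$$|\hat C(\chi)|\le\frac{(\kappa-1)\sqrt q}{q-\kappa}\le\frac{2\kappa}{\sqrt q}\qquad(\chi\ne1).\tag{4}$$

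Next, two monic polynomials of degree $\kappa-1$ whose values at $\beta_1,\dots,\beta_\kappa$ are proportional must be equal. So a product of $\kappa-1$ elements $\iota(z)$ determines the points $z$ up to order. By orthogonality of characters,
$$\sum_\chi|\hat B(\chi)|^{2\kappa-2}\le\frac{|G|\,(\kappa-1)!}{|B|^{\kappa-1}}\le\Big(\frac{\kappa q}{|B|}\Big)^{\kappa-1}.\tag{5}$$

**Counting.** The hypothesis on $q$ gives $|S|\ge b$. Choose disjoint $S_1,\dots,S_b\subseteq S$, each of size $\lfloor|S|/b\rfloor\ge\gamma q/(2b)$. Draw $z_l\in S_l$ and $\xi_l\in C$ uniformly and independently. Then
$$|G|\Pr[(3)\text{ holds}]=\sum_\chi\chi(\Omega)\,\overline{\hat C(\chi)}^{\,v}\prod_l\hat S_l(\chi).$$
The trivial character contributes one. For the other characters, bound $w$ of the factors $\hat C$ by (4). At least $2\kappa-2$ factors remain. Apply Hölder's inequality and (5) to $2\kappa-2$ of them, and bound the rest by one. The nontrivial characters contribute at most
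$$(2\kappa/\sqrt q)^w(2\kappa b/\gamma)^{\kappa-1}<1$$
in absolute value. Hence (3) has a solution, and its $z_l$ are distinct. ∎

## Appendix B: Proof of Lemma 2

Use Appendix A with $\kappa=k$, $\omega_i=1$, $v=0$ and $b=Y-k+1\ge2k-1$. Shrink $S$ so that $|S|=\lceil\delta|C|\rceil$. All asymptotics are as $q\to\infty$, uniformly in $S$. Put
$$\tau=\frac{\sin\pi\delta}{\pi\delta},\qquad c=1-\tau^{b-2}\Big(\frac1\delta-1\Big),\qquad K=\Big(\frac{2k}{\delta}\Big)^{k-1},\qquad\theta=\frac{c}{2K}.$$
By (1), $c>0$. Let $\Lambda=\{\chi:|\hat S(\chi)|\ge\theta\}$.

**Small coefficients.** By (5), $\sum_{\chi\notin\Lambda}|\hat S(\chi)|^b\le\theta K=c/2$. Also by (5), $|\Lambda|\le K\theta^{2-2k}=O(1)$.

**Large coefficients.** By (4), the functions $\chi\circ\iota$ with $\chi\in\Lambda$ have Gram matrix $I+o(1)$ under the uniform distribution on $C$. Bessel's inequality for the indicator of $S$ gives $\sum_{\chi\in\Lambda}|\hat S(\chi)|^2\le1/\delta+o(1)$. Removing the trivial character leaves $1/\delta-1+o(1)$.

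Since $\log_2q$ is prime, $2$ has order $\log_2q$ modulo every prime divisor of $q-1$. Every nontrivial $\chi$ thus has order greater than $\log_2q$. By (4) and Weyl's criterion, the values $\chi(\iota(z))$, $z\in C$, become equidistributed on the unit circle, uniformly in $\chi\neq1$. For every complex $\zeta$ of modulus one,
$$\operatorname{Re}\big(\zeta\hat S(\chi)\big)\le\cos\pi\delta+\frac1{|S|}\sum_{z\in C}\big(\operatorname{Re}(\zeta\chi(\iota(z)))-\cos\pi\delta\big)_+=\tau+o(1).$$
Hence $|\hat S(\chi)|\le\tau+o(1)$, and
$$\sum_{\chi\ne1}|\hat S(\chi)|^b\le\frac c2+\tau^{b-2}\Big(\frac1\delta-1\Big)+o(1)=1-\frac c2+o(1).$$

**Distinct points.** For large $q$, equation (3) therefore has at least $(c/4)|S|^b/|G|$ solutions in $S^b$, which is of order $q^{b-k+1}$. Any $k-1$ entries of a solution are determined, up to order, by the others. Since $b\ge k+1$, at most $\binom b2(k-1)!\,q^{b-k}$ solutions have a repeated entry. So some solution has distinct entries. ∎

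## Appendix C: Proof of Lemma 3

By the Schwartz–Zippel bound, the storage omits at most a $3/q$ fraction of the projective points. The given set $\mathcal B$ thus has density at least $\delta-3/q$ among all projective points.

Let $W\subseteq\mathbb F^k$ have dimension $\ell\ge3$ and be nondegenerate for the dot product. Let $M$ be the 0–1 matrix recording orthogonality between projective points of $W$. Its row sums are $r=(q^{\ell-1}-1)/(q-1)\ge q^{\ell-2}$. Two distinct points are orthogonal to $r-q^{\ell-2}$ common points, so $M^2$ equals $q^{\ell-2}I$ plus a constant matrix. On vectors with zero sum, $M$ therefore has norm $q^{(\ell-2)/2}$.

Suppose that $\mathcal B$ has density $\theta>0$ in $W$, and let $u$ be the indicator of its points in $W$. Then
$$u^\top Mu\ge\big(r\theta-q^{(\ell-2)/2}\big)\,u^\top u.$$
So for some $a\in\mathcal B$ in $W$, the density of $\mathcal B$ in $W\cap a^\perp$ is at least $\theta-q^{-(\ell-2)/2}$. This subspace is again nondegenerate, because $a^\top a\ne0$.

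Start from $\mathbb F^k$ and take this step $k-2$ times. We obtain pairwise orthogonal $a_1,\dots,a_{k-2}\in\mathcal B$. In their two-dimensional orthogonal complement $W$, the density of $\mathcal B$ is at least $\delta-3/q-1/(\sqrt q-1)$.

For large $q$, at least three of the $q+1$ projective points of $W$ lie in $\mathcal B$. Their matrices $aa^\top$ span the symmetric matrices with column space in $W$. One such matrix is the projection
$$I-\sum_{i\le k-2}\frac{a_ia_i^\top}{a_i^\top a_i}.$$
Thus $I=\sum_ic_ia_ia_i^\top$ with at most $k+1$ labels $a_i\in\mathcal B$. Writing $F(a)=a^\top Ba$, we get
$$\sum_ic_iF(a_i)=\operatorname{tr}B=\sum_jf(X_j).$$

If $\delta>1/2$, more than half of the points of $W$ lie in $\mathcal B$ for large $q$. Taking orthogonal complements in $W$ permutes these $q+1$ points, so $\mathcal B$ contains an orthogonal pair. Its members are distinct because $a^\top a\ne0$. They complete an orthogonal basis, and $I=\sum_{i\le k}a_ia_i^\top/(a_i^\top a_i)$. ∎

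## Appendix D: Proof of Lemma 4

Choose distinct $\beta_j$ for $j\in J$, and let $P(z)=\prod_{j\in J}(z-\beta_j)$. For $y\in\mathbb F^k$ and $P(z)\neq0$, put
$$a_y(z)=y+\sum_{j\in J}\frac{\mathbf e_j}{z-\beta_j}.$$
If $y$ is uniform, so is each $a_y(z)$. Hence for some $y$, the set $S=\{z:a_y(z)\in\mathcal B\}$ has at least $\gamma(q-|J|)\ge\gamma q/2$ elements.

The vector $P(z)a_y(z)$ is a polynomial of degree at most $|J|$, and it equals $P'(\beta_j)\mathbf e_j$ at $\beta_j$. So $g(z)=F(P(z)a_y(z))$ has degree at most $d|J|$, and
$$g(\beta_j)=P'(\beta_j)^df(X_j),\qquad g(z)=P(z)^dF(a_y(z))\quad(z\in S).$$
Interpolation from $d|J|+1$ points of $S$ proves the first claim. It also proves the second when $|J|=1$.

For $|J|\ge2$ and $d\ge3$, apply Lemma 1 with $\kappa=|J|$, $\Delta=d|J|$, $\omega_j=P'(\beta_j)^{-d}$ and $v=w=1$. Here $b=(d-1)|J|+3\ge2\kappa-2$, as required. ∎

## Appendix E: Proof of Lemma 5

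A finite multiset of nonzero vectors is *connected* if it cannot be divided into two nonempty parts whose spans meet only in zero. Every such multiset partitions into connected components, and their spans form a direct sum.

We use the splitting theorem [9, Thm. 4], which holds over every field. If the product tensors $y_{i,1}\otimes\dots\otimes y_{i,\ell}$ form a connected multiset, then their span has dimension at least
$$1+\sum_{c=1}^{\ell}\big(\dim\operatorname{span}\{y_{i,c}\}_i-1\big).\tag{6}$$
The cases of one tensor or one factor are trivial.

**The available set.** If $\tilde x_\nu\in\operatorname{span}\{x_1,\dots,x_k\}$, the *support* of device $\nu$ is the set of indices with nonzero coefficient. Otherwise its support is $[k]$. Every support is nonempty. Let $u_\nu$ be its size.

Suppose first that some index $j$ is absent from at least $\delta n$ supports. Let $\mathcal U$ consist of those devices. No subset of $\mathcal U$ has $\mathsf M_1$, so none has any $\mathsf M_\ell$, and the lemma holds.

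Otherwise $\sum_\nu(k-u_\nu)<k\delta n$. Choose a uniformly random $J\subseteq[k]$ of size $s\le k-1$. A fixed set of size $u$ with $1\le u\le s$ lies in $J$ with probability
$$\prod_{i=0}^{u-1}\frac{s-i}{k-i}\le\frac sk\prod_{i=1}^{u-1}\frac{k-1-i}{k-i}=\frac sk\cdot\frac{k-u}{k-1}.$$
The bound also holds for $u>s$, where the probability is zero. So the expected number of supports contained in $J$ is at most $s\delta n/(k-1)\le(1-\delta)n$. Fix a $J$ that attains this bound. Let $\mathcal U$ consist of the devices whose supports are not contained in $J$.

**Counting devices.** Let $\mathcal A\subseteq\mathcal U$ have $\mathsf M_\ell$. Call the $x_j^{\otimes\ell}$ *targets*. Split the targets, together with the tensors $\tilde x_\nu^{\otimes\ell}$ for $\nu\in\mathcal A$, into connected components.

Consider a component with $k'\ge1$ targets and $b'$ devices, whose underlying vectors span a space of dimension $r\ge k'$. Because the component spans form a direct sum, its targets lie in the span of its own devices. Hence (6) gives
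$$b'\ge\ell(r-1)+1.$$

- If $r>k'$, then $b'\ge\ell k'$.
- If $r=k'$, then $b'\ge\ell k'-(\ell-1)$. The component contains a device, and that device's support consists of indices of the component's targets. So the component contains a target with index outside $J$.

At most $k-s$ components are of the second kind. Summing over the components gives
$$|\mathcal A|\ge\ell k-(\ell-1)(k-s)=k+(\ell-1)s.\qquad∎$$

## Appendix F: Proof of Lemma 6

Write $r_\ell(\mathcal K)=\dim W_\ell(\mathcal K)$. Split $\{\tilde x_\nu^{\otimes d}:\nu\in\mathcal A\}$ into connected components $\mathcal K$. The nonzero tensor $\Theta=\sum_jx_j^{\otimes d}$ has a unique expression $\sum_{\mathcal K}\Theta_{\mathcal K}$ with $\Theta_{\mathcal K}\in W_d(\mathcal K)$. Keep only the components with $\Theta_{\mathcal K}\ne0$, of which there is at least one.

In such a component, choose a basis and a basis element on which $\Theta_{\mathcal K}$ has a nonzero coefficient. Deleting this element and all non-basis elements of $\mathcal K$ destroys $\mathsf S_d$. This takes $|\mathcal K|-r_d(\mathcal K)+1$ deletions, so $|\mathcal K|\ge r_d(\mathcal K)+\rho$. Applying (6) to the two factors $\tilde x_\nu^{\otimes(d-1)}$ and $\tilde x_\nu$ then gives
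$$|\mathcal K|\ge r_{d-1}(\mathcal K)+r_1(\mathcal K)+\rho-1.$$

The union of the kept components has $\mathsf S_d$, and hence $\mathsf M_{d-1}$ and $\mathsf M_1$. A subset whose $(d-1)$-th powers form a basis for those of the union still has $\mathsf M_{d-1}$. Lemma 5 with $s=k-1$ therefore gives
$$\sum_{\mathcal K}r_{d-1}(\mathcal K)\ge(d-1)(k-1)+1,\qquad\sum_{\mathcal K}r_1(\mathcal K)\ge k.$$
Since $\rho\ge1$, we conclude that $|\mathcal A|\ge(d-1)(k-1)+1+k+\rho-1=Y+\rho$. ∎

## Appendix G: Proof of Lemma 7

Call device $\nu$ *regular* if $\tilde x_\nu\in\operatorname{span}\{x_1,\dots,x_k\}$ and its coordinate vector $a_\nu$ satisfies $a_\nu^\top a_\nu\ne0$. For such a device, put $\Pi_\nu=a_\nu a_\nu^\top/(a_\nu^\top a_\nu)$.

Suppose that $|\mathcal A|\le k$ and $\mathcal A$ has $\mathsf S_2$. By (2), its vectors form a basis of $\operatorname{span}\{x_1,\dots,x_k\}$. Let $U$ be the square matrix with columns $a_\nu$. Property $\mathsf S_2$ says that $U\operatorname{diag}(c)\,U^\top=I$ for some vector $c$, so $U^\top U=\operatorname{diag}(c)^{-1}$. Thus all $k$ devices are regular, and
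$$\sum_{\nu\in\mathcal A}\Pi_\nu=I.\tag{7}$$

Let $p$ be the characteristic of $\mathbb F$. Choose an $\mathbb F_p$-linear map $\psi$ from $k\times k$ matrices to $\mathbb F_p$, uniformly subject to $\psi(I)=-1$. Each $\Pi_\nu$ has rank one and so is not a multiple of $I$. Hence $\psi(\Pi_\nu)$ is uniform on $\mathbb F_p$.

Keep all non-regular devices, and those regular devices with
$$\psi(\Pi_\nu)\in\{0,1,\dots,\lfloor(p-2)/k\rfloor\}.$$
Each device is kept with probability at least $\lceil(p-1)/k\rceil/p$. This is at least $1/(2k)$, and it equals $1/2$ when $p=2$. So some $\psi$ keeps at least $\delta n$ devices. A sum of $k$ of the listed residues lies between $0$ and $p-2$, and cannot equal $-1$ modulo $p$. No $k$ kept devices can therefore satisfy (7). ∎
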